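\documentclass[]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{booktabs}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\W}{\mathcal{W}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Opt}{\mathrm{Opt}}
\newcommand{\OC}{\mathrm{OC}}
\newcommand{\rk}{\mathrm{rk}}
\newcommand{\free}{\mathrm{free}}
\newcommand{\poly}{\mathrm{poly}}

\title{Learning in Non-convex Games with Constraints in Place of Perturbations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study adversarial online learning of bounded, Lipschitz, non-convex losses in $d$ dimensions, given an offline optimization oracle. With a plain oracle this problem is exponentially hard \cite{HK}, but it becomes polynomial once the oracle accepts a linear perturbation of its objective \cite{AGH}. We determine what is possible when the objective is left intact and the oracle can only be restricted to a box, which on the hypercube means freezing some coordinates. The oracle complexity is then $\exp(\tilde\Theta(d^{1/3}))$. If the oracle also accepts a linear perturbation of $k$ coordinates, the complexity is $\exp(\tilde\Theta(\min\{d^{1/3},d/k\}))$, and it is polynomial if and only if $k=\Omega(d)$. The same upper and lower bounds hold for finding an equilibrium of a non-convex zero-sum game.
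\end{abstract}

\section{Introduction}
A basic question in online learning is whether the ability to find the best decision in hindsight can be turned into the ability to compete with it. Two results frame this question. Hazan and Koren \cite{HK} proved that with $2^d$ experts and an oracle returning the leader, small regret takes time $\tilde\Theta(2^{d/2})$, although statistical learning needs only $O(d)$ samples and one oracle call. Agarwal, Gonen and Hazan \cite{AGH} then let the learner add a linear term to the objective of the oracle. They showed that $\poly(d)$ calls suffice for arbitrary bounded Lipschitz losses, and deduced that non-convex zero-sum games reduce to perturbed best response.

The linear term changes the offline problem, and it can change its complexity. Suppose that the decisions are the solutions of a linear system over $\mathbb{F}_2$. Finding a decision is easy, and it remains easy after any set of variables is fixed. Optimizing a linear function over the decisions is NP-hard \cite{BMT}. Closure under fixing variables, known as \emph{self-reducibility}, is the usual assumption in black-box reductions between combinatorial tasks \cite{JVV}. Its continuous counterpart is the ability to put upper and lower bounds on the variables. It is therefore natural to ask whether this property alone reduces online learning to optimization of the \emph{true} loss, and if not, how much perturbation must be added.

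In this paper we answer both questions. Box constraints alone break the exponential barrier, but they do not give a polynomial reduction: the optimal oracle complexity is $\exp(\tilde\Theta(d^{1/3}))$. Perturbing up to $d^{2/3}$ coordinates per call does not improve the exponent $1/3$. A polynomial reduction exists exactly when a single call can perturb a constant fraction of the coordinates.

\subsection{Setting and Main Results}
\subsubsection{Basic definitions and assumptions}
The decision set is a nonempty compact set $\W\subseteq[0,D]^d$, which need not be convex. A loss is a function $\ell:\W\to[0,1]$ that is $G$-Lipschitz in the $\ell_1$-norm. The adversary fixes losses $\ell_1,\ldots,\ell_T$ in advance. In round $t$ the learner picks $w_t\in\W$, possibly at random, and then receives $\ell_t$. Its goal is to have expected average regret at most $\epsilon$:
\[
\frac1T\,\E\sum_{t=1}^T\ell_t(w_t)-\frac1T\min_{w\in\W}\sum_{t=1}^T\ell_t(w)\le\epsilon~.
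\]
Throughout, $d$ is sufficiently large, $1\le G,D\le\poly(d)$ and $1/\poly(d)\le\epsilon\le1/4$. Implied constants may depend on these polynomials. Inside an exponent, $\tilde O$ and $\tilde\Theta$ hide powers of $\log d$. Prediction with $2^d$ experts is the special case $\W=\{0,1\}^d$, where every $[0,1]$-valued function is $1$-Lipschitz.

\subsubsection{The offline oracle model}
A \emph{box} is a product of $d$ closed intervals. Fix $k\in\{0,\ldots,d\}$. The learner accesses the losses it has received only through the following oracles.
\begin{enumerate}
\item \textbf{Value oracle.} Given a received loss $\ell$ and $w\in\W$, it returns $\ell(w)$.
\item \textbf{Offline oracle $\Opt_k$.} Given a possibly empty list $g_1,\ldots,g_n$ of received losses, a box $C$, and a vector $\sigma\in\mathbb{R}^d$ with at most $k$ nonzero entries, it returns
\[
\hat w\in\arg\!\min\Big\{\sum_{i=1}^n g_i(w)-\sigma^\top w:~w\in\W\cap C\Big\}~,
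\]
or reports that $\W\cap C$ is empty. Ties are broken by an arbitrary fixed measurable rule.
\end{enumerate}
As in \cite{AGH}, the \emph{oracle complexity} of a learner counts rounds and oracle calls together. We count calls in expectation. Let $\OC_k$ be the least worst-case oracle complexity of a learner that attains expected average regret $\epsilon$ for every decision set, loss sequence and tie-breaking rule.

The oracle $\Opt_0$ never changes the objective. On the hypercube it returns the leader of a subcube. There a coordinate can also be frozen by making $|\sigma_i|$ very large, so $\Opt_d$ is equivalent to the oracle of \cite{AGH}, and every $\Opt_k$ is a restriction of it.

\subsubsection{Main results}
\begin{theorem}\label{thm:main}
With box constraints and no perturbation,
\[
\exp\big(\Omega(d^{1/3})\big)~\le~\OC_0~\le~\exp\big(O(d^{1/3}\log^{4/3}d)\big)~.
\]
\end{theorem}
The next theorem covers the entire range between constraints and perturbations.
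\begin{theorem}\label{thm:sparse}
For $1\le k\le d$ we have $\OC_k=\exp(\tilde\Theta(\min\{d^{1/3},d/k\}))$. If $k\ge d^{2/3+\gamma}$ for a constant $\gamma>0$, then $\OC_k=d^{\Theta(d/k)}$. In particular, $\OC_k$ is polynomial in $d$ if and only if $k=\Omega(d)$.
\end{theorem}
The exponent $1/3$ is the balance point of a tradeoff between rounds and calls.
\begin{theorem}\label{thm:tradeoff}
Let $d^{1/3}\le\kappa\le d$. Among learners that use $\Opt_0$ and make at most $e^\kappa T$ calls in expectation, the least horizon $T$ for which regret $\epsilon$ is attainable satisfies
\[
2^{\lfloor c\sqrt{d/\kappa}\rfloor}~\le~T~\le~\exp\big(O(\sqrt{d/\kappa}\,\log^2d)\big)~,
\]
where $c>0$ is an absolute constant.
\end{theorem}
The lower bounds hold on $\W=\{0,1\}^d$ with $0$-$1$ losses, for randomized learners with unlimited computation between calls. Appendix \ref{app:solid} extends the lower bound of Theorem \ref{thm:main} to $\W=[0,1]^d$. For $2^d$ experts and constant $\epsilon$ we obtain the following picture.
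\begin{center}
\begin{tabular}{lll}
\toprule
The learner may & Complexity & Reference\\
\midrule
only ask for the leader & $\tilde\Theta(2^{d/2})$ & \cite{HK}\\
freeze any coordinates & $\exp(\tilde\Theta(d^{1/3}))$ & Theorem \ref{thm:main}\\
freeze any coordinates and perturb $k$ & $\exp(\tilde\Theta(\min\{d^{1/3},d/k\}))$ & Theorem \ref{thm:sparse}\\
perturb all coordinates & $\poly(d)$ & \cite{AGH}\\
\bottomrule
\end{tabular}
\end{center}
\begin{corollary}(informal)
The bounds of Theorems \ref{thm:main} and \ref{thm:sparse} also give the cost of reducing equilibrium computation in non-convex zero-sum games to best response.
\end{corollary}
Section \ref{sec:games} contains the precise statement. Its lower bound covers all algorithms, whether or not they are based on regret minimization.

\subsection{Related Work}
\paragraph{Follow-the-perturbed-leader.}
The reduction of Kalai and Vempala \cite{KV} was extended to non-convex losses in \cite{AGH}. Suggala and Netrapalli \cite{SN} improved its regret to $\poly(d)\sqrt T$, and \cite{CPT} made it adaptive to curvature. These algorithms perturb all coordinates. Other works build the perturbation out of synthetic losses, under separation conditions on the class \cite{SKS,Dudik,BS}. Our $d^{O(d/k)}$ upper bound applies the monotonicity argument of \cite{AGH} to one group of coordinates at a time. The algorithm behind Theorem \ref{thm:main} is different.

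\paragraph{Unperturbed oracles.}
To our knowledge, earlier guarantees for worst-case losses without perturbation are exponential, either in $d$ \cite{HK} or in the Littlestone dimension \cite{Assos}. Polynomial guarantees are known under distributional assumptions on the adversary \cite{BDGR,HHSY,BH}. Our lower bound follows \cite{HK} in ranking the decisions and forcing the learner to discover the ranks one at a time. The new difficulty is that the ranks must stay hidden from a learner who can search inside any subcube.

\paragraph{Self-reducibility and search.}
An NP oracle permits approximate counting and sampling \cite{JVV}, and the approximate solution of succinct zero-sum games \cite{FIKU}. These reductions rely on adding hashing constraints to the instance. For games, our results quantify what is lost when only variables can be fixed. The dichotomy in our algorithm, that many random commitments are possible or else many are ruled out, is in the spirit of the parallel search algorithm of Karp, Upfal and Wigderson \cite{KUW}. Our pruning step is a form of probing, as used in integer programming \cite{Sav}.

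\paragraph{Nested time scales.}
We run learners on nested blocks of rounds and feed them block averages. This device is borrowed from the swap regret algorithms of \cite{DDFG,PR}. Here each level passes a smaller feasible region to the level below it.

\subsection{Overview and Techniques}
\subsubsection{Why is plain branching not enough?}
Consider the hypercube. With $2^\kappa$ offline calls we can run exponential weights over all assignments to the first $\kappa$ coordinates, scoring each assignment by the leader of its subcube. We keep the chosen assignment for a block of rounds, and recurse inside that block. Each level of recursion multiplies the horizon by $\poly(d)$, and there are $d/\kappa$ levels. The best choice of $\kappa$ gives $\exp(\tilde O(\sqrt d))$. To improve on this, a level must fix far more coordinates than we can afford to enumerate.

\subsubsection{Branching at random and pruning}
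Instead, we fix up to $m$ random coordinates to random values. Suppose that the resulting subcube stays competitive with probability at least $e^{-\kappa}$. Then rejection sampling finds such a subcube, and we have fixed $m$ coordinates. Otherwise, at some point a fraction $\kappa/m$ of the possible next steps must be harmful. The oracle identifies all of these steps, and we fix about $\kappa d/m$ coordinates to the opposite values. For $m=\sqrt{\kappa d}$ both cases fix $\sqrt{\kappa d}$ coordinates. This leaves about $\sqrt{d/\kappa}$ levels, and $\kappa\approx d^{1/3}$ balances the two costs. To control the regret, we realize both cases with one exponential weights distribution whose prior rewards depth.

\subsubsection{Hiding the good decisions}
The hard instance is a random tree of subcubes of depth $h$. A child freezes a random $\Theta(1/h)$ fraction of the coordinates and carries a digit, say $0$ or $1$. The digits along a path spell the rank of its leaf. Children become $K$ times more numerous whenever we move to a smaller digit or to a deeper level. Consequently, a query that has a noticeable chance of meeting a new node with a large digit also meets nodes with smaller digits, and all the ranks below them. The oracle can then answer without exposing a high rank.

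At the last level a node has $K^{\Theta(h)}$ children. They occupy a tiny part of their parent as long as this number is below $e^{\Theta(d/h)}$. So we need $h^2\log K\lesssim d$, which is the same tradeoff as in the algorithm.

\section{Preliminaries}
\subsection{Boxes and random bisections}
A box $C$ is \emph{feasible} if it meets $\W$. For a continuous $f:\W\to\mathbb{R}$ we write $f(C)=\min_{w\in\W\cap C}f(w)$, with $f(C)=+\infty$ if $C$ is infeasible. Let $|C|=\sum_ia_i$, where $a_1,\ldots,a_d$ are the side lengths of $C$. Cutting side $i$ at its midpoint gives two closed \emph{halves} of $C$, which we call opposite to each other.

Side $i$ is \emph{long} if $a_i\ge|C|/(2d)$. The long sides have total length at least $|C|/2$. A \emph{random bisection} of $C$ chooses a long side with probability proportional to its length, and keeps one of the two corresponding halves uniformly at random. The result $C'$ always satisfies
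\begin{equation}\label{eq:bisect}
|C'|\le\Big(1-\frac1{4d}\Big)|C|~.
\end{equation}

\subsection{Exponential weights}
We use the standard guarantee for exponential weights with a prior (see \cite[Chapter 2]{CBL}).
\begin{lemma}\label{lem:hedge}
Let $\pi_1$ be a distribution with full support on a finite set $V$, let $\Delta_1,\ldots,\Delta_n:V\to[0,1]$, and let $\eta>0$. If $\pi_s(v)\propto\pi_1(v)\exp(-\eta\sum_{i<s}\Delta_i(v))$, then for every $u\in V$,
\[
\sum_{s=1}^n\E_{v\sim\pi_s}\Delta_s(v)\le\sum_{s=1}^n\Delta_s(u)+\frac{\ln(1/\pi_1(u))}{\eta}+\frac{\eta n}8~.
\]
\end{lemma}

\section{Non-convex Branch-and-Prune}
In this section we prove the upper bounds. We first reduce online learning to an easier game, in which the learner predicts a box and is charged for the best point in it.

\subsection{Reduction to predicting boxes}
A \emph{box learner} with horizon $n$ receives a feasible box $C_0$. In step $s=1,\ldots,n$ it outputs a feasible box $C_s\subseteq C_0$, and then receives a continuous function $f_s:\W\to[0,1]$. Write $L_s=f_1+\cdots+f_s$ and $L_0=0$. The box learner has \emph{error} $\alpha$ if, for every fixed sequence of functions,
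\[
\E\sum_{s=1}^nf_s(C_s)\le L_n(C_0)+\alpha n~.
\]
Always answering $C_0$ gives error zero, so the task is to output smaller boxes. Algorithm \ref{alg:nest} combines box learners $\mathcal{B}_1,\ldots,\mathcal{B}_h$ into an online learner with horizon $T=n^h$. For an interval $I$ of rounds, $\ell_I$ denotes the average of the losses in $I$.

\begin{algorithm}[ht]
\caption{$\mathrm{Play}(j,C,I)$, started with $j=0$, $C=[0,D]^d$ and $I=\{1,\ldots,n^h\}$}
\label{alg:nest}
\begin{algorithmic}
\IF{$j=h$}
\STATE In the single round of $I$, play any point of $\W\cap C$ (one offline call)
\ELSE
\STATE Split $I$ into consecutive blocks $I_1,\ldots,I_n$ of equal length
\STATE Start $\mathcal{B}_{j+1}$ on the box $C$, with fresh randomness
\FOR{$s=1$ \TO $n$}
\STATE Get $C_s$ from $\mathcal{B}_{j+1}$, run $\mathrm{Play}(j+1,C_s,I_s)$, and give $f_s=\ell_{I_s}$ to $\mathcal{B}_{j+1}$
\ENDFOR
\ENDIF
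\end{algorithmic}
\end{algorithm}

Let $C_t^j$ and $I_t^j$ be the box and the interval of the level-$j$ invocation that contains round $t$.
\begin{lemma}\label{lem:nest}
If every $\mathcal{B}_j$ has error $\alpha$, then Algorithm \ref{alg:nest} has expected average regret at most $h\alpha+G\max_t\E|C_t^h|$.
\end{lemma}
\begin{proof}
Let $V_j=\frac1T\sum_t\E\,\ell_{I_t^j}(C_t^j)$. Then $V_0$ is the average loss of the best decision. In an invocation with interval $I$ we have $L_n=n\ell_I$. Conditioning on the box of the invocation and applying the error guarantee gives $V_{j+1}\le V_j+\alpha$. Finally, $\ell_t(w_t)\le\ell_t(C_t^h)+G|C_t^h|$ by the Lipschitz property.
\end{proof}

An \emph{evaluation} is the computation of $L_{s-1}(B)$ for one box $B$. At level $j$ it takes one call to $\Opt_0$ and at most $n^{h-j}$ value calls, and this level has $n^{j+1}$ steps in total. Hence, if each step uses at most $E\ge1$ evaluations in expectation, Algorithm \ref{alg:nest} makes $O(hnET)$ calls in expectation.

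\subsection{Main Lemma}
Fix $\lambda\in(0,1]$, and put $m=\lceil\lambda d\rceil$ and $M=\sum_{j=0}^me^{\lambda j}$. Consider the tree whose nodes are the possible sequences of at most $m$ successive random bisections of $C_0$. A node $v$ has depth $j(v)$ and box $B_v$. Let $P(v)$ be the probability that $j(v)$ random bisections produce the sequence $v$. In step $s$, Algorithm \ref{alg:bp} draws a node by rejection sampling from
\begin{equation}\label{eq:pi}
\pi_s(v)~\propto~P(v)\exp\big(\lambda j(v)-\alpha L_{s-1}(B_v)\big)~,
\end{equation}
and then prunes its box. Nodes with infeasible boxes have probability zero.

\begin{algorithm}[ht]
\caption{Branch-and-Prune, step $s$}
\label{alg:bp}
\begin{algorithmic}
\STATE Parameters: $\lambda,\alpha>0$
\REPEAT
\STATE Draw $j\in\{0,\ldots,m\}$ with probability $e^{\lambda j}/M$
\STATE Apply $j$ random bisections to $C_0$, obtaining a box $B$
\STATE Accept $B$ with probability $\exp\big(-\alpha(L_{s-1}(B)-L_{s-1}(C_0))\big)$
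\UNTIL{$B$ is accepted}
\STATE Call a half $H$ of $B$ \emph{bad} if $L_{s-1}(H)>L_{s-1}(B)+1$
\STATE Output $C_s$, the intersection of $B$ with all halves that are opposite to bad halves
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:key}
Suppose that $\lambda^2d\ge16$, $0<\alpha\le\lambda/2$ and $n\ge2\alpha^{-2}\ln M$. Then Algorithm \ref{alg:bp} is a box learner with error $\alpha$. Each step uses $O(M+d)$ evaluations in expectation and satisfies
\[
\E|C_s|\le(1-\lambda/32)\,|C_0|~.
\]
\end{lemma}

\begin{proof}\textbf{(of the upper bounds in Theorems \ref{thm:main} and \ref{thm:tradeoff})}
Given $d^{1/3}\le\kappa\le d$, use Algorithm \ref{alg:bp} at every level, with
\[
\lambda=\sqrt{\frac{\kappa}{2d}}~,\qquad h=\Big\lceil\frac{32}\lambda\ln\frac{2dGD}\epsilon\Big\rceil~,\qquad\alpha=\frac\epsilon{2h}~,\qquad n=\lceil2\alpha^{-2}\ln M\rceil~.
\]
The conditions of Lemma \ref{lem:key} hold. Applying it level by level gives $\E|C_t^h|\le dD\,e^{-\lambda h/32}\le\epsilon/(2G)$. By Lemma \ref{lem:nest}, the expected average regret is at most $\epsilon$.

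We have $M\le(d+1)e^{\kappa/2+1}$ and $h,n\le\poly(d)$. Therefore $\ln T=h\ln n=O(\sqrt{d/\kappa}\log^2d)$, and the expected number of calls is at most $\poly(d)e^{\kappa/2}T\le e^\kappa T$. This is the upper bound of Theorem \ref{thm:tradeoff}. Choosing $\kappa=d^{1/3}\log^{4/3}d$ gives that of Theorem \ref{thm:main}.
\end{proof}

\subsection{Proof of Lemma \ref{lem:key}}
\begin{proof}\textbf{(of Lemma \ref{lem:key}: cost and error)}
A trial proposes $v$ with probability $P(v)e^{\lambda j(v)}/M$. The acceptance probability is at most one because $B_v\subseteq C_0$, so the accepted node has law \eqref{eq:pi}. The root is proposed with probability $1/M$ and is always accepted. Hence there are at most $M$ trials in expectation. Pruning takes $2d$ further evaluations.

For a node with a feasible box, define $\Delta_s(v)=L_s(B_v)-L_{s-1}(B_v)\in[0,1]$. Then \eqref{eq:pi} is exponential weights on these nodes, with losses $\Delta_s$ and rate $\alpha$. The prior gives the root mass at least $1/M$, and the losses of the root sum to $L_n(C_0)$. By Lemma \ref{lem:hedge},
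\begin{equation}\label{eq:hedge}
\sum_{s=1}^n\E_{v\sim\pi_s}\Delta_s(v)\le L_n(C_0)+\frac{\ln M}\alpha+\frac{\alpha n}8\le L_n(C_0)+\alpha n~.
\end{equation}
Let $v$ be the node accepted in step $s$, and let $w$ minimize $L_s$ over $\W\cap B_v$. Then
\[
L_{s-1}(w)\le L_s(w)=L_s(B_v)\le L_{s-1}(B_v)+1~.
\]
Thus $w$ lies in no bad half, and so $w\in C_s$. In particular $C_s$ is feasible, and
\[
f_s(C_s)\le f_s(w)=L_s(w)-L_{s-1}(w)\le\Delta_s(v)~.
\]
Together with \eqref{eq:hedge}, this shows that the error is $\alpha$.
\end{proof}

\begin{proof}\textbf{(of Lemma \ref{lem:key}: shrinkage)}
Fix $s$. All expectations below are over $v\sim\pi_s$. Let $\rho(v)$ be the probability that a random bisection of $B_v$ produces a bad half. Two opposite halves cover $B_v$, so at most one of them is bad. Let $a\ge|B_v|/2$ be the total length of the long sides of $B_v$. The long sides that have a bad half have total length $2\rho(v)a$, and pruning halves each of them. Hence
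\begin{equation}\label{eq:prune}
|C_s|\le\Big(1-\frac{\rho(v)}2\Big)|B_v|\le\Big(1-\frac{\rho(v)}2\Big)|C_0|~.
\end{equation}
Also, \eqref{eq:bisect} and $j(v)\le m\le d$ give
\begin{equation}\label{eq:depth}
|C_s|\le|B_v|\le e^{-j(v)/(4d)}|C_0|\le\Big(1-\frac{j(v)}{8d}\Big)|C_0|~.
\end{equation}
If $\E j(v)\ge m/2$, then \eqref{eq:depth} gives $\E|C_s|\le(1-\lambda/16)|C_0|$ and we are done. Assume therefore that $\Psi:=\E[1-j(v)/m]\ge1/2$.

By \eqref{eq:pi}, if $j(v)<m$, then the children of $v$ that are not bad halves have total probability at least
\[
e^{\lambda-\alpha}(1-\rho(v))\pi_s(v)\ge e^{\lambda/2}(1-\rho(v))\pi_s(v)~.
\]
Grouping the terms of $\Psi$ according to their parents, we get
\[
\Psi~\ge~e^{\lambda/2}\,\E\Big[(1-\rho(v))\Big(1-\frac{j(v)+1}m\Big)_+\Big]~\ge~e^{\lambda/2}\Big(\Psi-\frac1m-\E\rho(v)\Big)~.
\]
Since $1-e^{-\lambda/2}\ge\lambda/4$ and $1/m\le1/(\lambda d)\le\lambda/16$, this yields
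\[
\E\rho(v)\ge(1-e^{-\lambda/2})\Psi-\frac1m\ge\frac\lambda{16}~.
\]
Now \eqref{eq:prune} completes the proof.
\end{proof}

\subsection{Sparse perturbations}
When $k$ is large, it is cheaper to localize $k$ coordinates per level by following the perturbed leader. The next lemma is proved in Appendix \ref{app:proofs}.
\begin{lemma}\label{lem:ftpl}
Let $k\ge1$ and $\alpha,\delta\in(0,1)$. There is a horizon $n=\poly(k,D,1/\alpha,1/\delta)$ such that, for every set $J$ of at most $k$ coordinates, some box learner has error $\alpha$, makes one call to $\Opt_k$ per step, and outputs boxes whose sides in $J$ have length at most $2\delta$.
\end{lemma}
\begin{proof}\textbf{(of the upper bounds in Theorem \ref{thm:sparse})}
Split the coordinates into $h=\lceil d/k\rceil$ groups of size at most $k$. Let $\mathcal{B}_j$ be the learner of Lemma \ref{lem:ftpl} for the $j$-th group, with $\alpha=\epsilon/(2h)$ and $\delta=\epsilon/(4dG)$. Then $|C_t^h|\le2d\delta$, so Lemma \ref{lem:nest} gives regret at most $\epsilon$. The complexity is $O(hn^h)=d^{O(d/k)}$. The other upper bound follows from $\OC_k\le\OC_0$.
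\end{proof}

\section{Lower Bounds}\label{sec:lower}
In this section $\W=\{0,1\}^d$, so a feasible box amounts to a subcube. Every $o(1)$ term tends to zero with $d$, uniformly in the other parameters.

\subsection{Main Lemma}
\begin{lemma}\label{lem:lower}
Let $h\ge1$ and $r\ge2$ be integers, let $R=r^h$ and $Q\ge1$, and suppose that
\begin{equation}\label{eq:cond}
(h-1)k\le d/4\qquad\text{and}\qquad rh^2\ln(dRQ)\le d/768~.
\end{equation}
Every learner that uses $\Opt_k$, has horizon $T<R$, and has oracle complexity at most $Q$ suffers expected average regret at least $4/5$ for some sequence of $0$-$1$ losses and some tie-breaking rule.
\end{lemma}
\begin{proof}\textbf{(of the lower bounds in Theorems \ref{thm:main}, \ref{thm:sparse} and \ref{thm:tradeoff})}
If \eqref{eq:cond} holds with $Q=R$, the lemma gives $\OC_k\ge R$. Let $c>0$ be a small absolute constant.

First take $r=2$ and $h=\lceil c\min\{d^{1/3},d/k\}\rceil$, where $d/0=\infty$. Then $(h-1)k\le cd$ and $rh^2\ln(dR^2)=O(h^3+h^2\log d)$, so \eqref{eq:cond} holds. This gives $\OC_k\ge\exp(\Omega(\min\{d^{1/3},d/k\}))$.

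If $k\ge d^{2/3+\gamma}$, take $r=\lceil d^\gamma\rceil$ and $h=\lceil d/(4k)\rceil\le d^{1/3-\gamma}$. Then $rh^2\ln(dR^2)=O(d^{1-2\gamma}\log d)$, so $\OC_k\ge d^{\gamma d/(4k)}$. As $\OC_k$ is non-increasing in $k$, it is not polynomially bounded unless $k=\Omega(d)$.

For Theorem \ref{thm:tradeoff}, take $k=0$, $r=2$, $h=\lfloor c\sqrt{d/\kappa}\rfloor$ and $Q=R(1+e^\kappa)$. There is nothing to prove if $h=0$. Otherwise $h\le\kappa$ gives $\ln(dRQ)=O(\kappa)$, so \eqref{eq:cond} holds and the lemma rules out $T<R$.
\end{proof}

\subsection{A random tree of subcubes}
Assume \eqref{eq:cond}, and set
\[
K=(dRQ)^{12},\qquad\xi=\frac1{4h},\qquad Z=(1-\xi/2)^{-k},\qquad\Lambda_{i,b}=K^{ri-b}Z^{i-1}
\]
for levels $i\in\{1,\ldots,h\}$ and \emph{digits} $b\in\{0,\ldots,r-1\}$. Note that $rh^2\ln K\le d/64$, and that
\begin{equation}\label{eq:order}
\Lambda_{i,b'}\ge K\Lambda_{i,b}\quad\text{if }b'<b~,\qquad\qquad\Lambda_{i',b'}\ge KZ\Lambda_{i,b}\quad\text{if }i'>i~.
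\end{equation}

We first define a deterministic tree of depth $h$, in which each node $v$ carries a subcube $B_v$. The root carries $\{0,1\}^d$. An internal node $v$ has one child for each pair $(B,b)$, where $B$ is a subcube of $B_v$ and $b$ is a digit, and this child carries $B$. The \emph{word} of a node is the sequence of digits on its path from the root. A leaf with word $b_1\cdots b_h$ has \emph{rank} $1+\sum_ib_ir^{h-i}$. We identify each rank in $\{1,\ldots,R\}$ with its word.

Let $\free(v)$ be the set of free coordinates of $B_v$. Let $\nu_v$ be the law of the subcube of $B_v$ obtained by fixing each free coordinate independently, to $0$ with probability $\xi/2$ and to $1$ with probability $\xi/2$. For $v$ at depth $i-1$, declare the edge to its child $(B,b)$ \emph{open} with probability
\[
1-\exp\big(-\Lambda_{i,b}\,\nu_v(B)\big)~,
\]
independently of all other edges. A node is \emph{present} if all edges on its path are open. Let $X_s$ be the union of the subcubes of the present leaves of rank $s$, let $X_0=\{0,1\}^d$, and define
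\[
\rk(x)=\max\{s:x\in X_s\}~.
\]

A \emph{test set} is a set of the form $A=\{x\in C:\sigma^\top x\ge\beta\}$, where $C$ is a subcube and $\sigma$ has at most $k$ nonzero entries. Singletons are test sets. There are $3^d$ subcubes and halfspaces have VC dimension $d+1$, so there are $e^{O(d^2)}$ test sets. A node \emph{meets} $A$ if its subcube does. For an internal node $v$ at depth $i-1$, put
\[
\theta(v,A)=\nu_v\{B:B\cap A\ne\emptyset\}~,\qquad\mu(v,b,A)=\Lambda_{i,b}\,\theta(v,A)~.
\]
With probability $e^{-\mu(v,b,A)}$, no open edge leads from $v$ to a child that has digit $b$ and meets $A$. We call the pair $(v,b)$ \emph{visible} for $A$ if $\mu(v,b,A)\ge K^{-1/2}$.

\begin{lemma}\label{lem:tree}
With probability $1-o(1)$, the following hold for all internal nodes $v$, digits $b$ and test sets $A$.
\begin{enumerate}
\item[(a)] If $\mu(v,b,A)\ge\sqrt K$, then an open edge leads from $v$ to a child that has digit $b$ and meets $A$. In particular, $X_R\ne\emptyset$.
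\item[(b)] Suppose that $(v,b)$ is visible for $A$, and that $u$ is a present child of $v$, with any digit, that meets $A$. Then $A\cap X_s\ne\emptyset$ for every rank $s$ that extends the word of $u$.
\item[(c)] If $v$ is present and $A$ is a singleton, then $(v,b)$ is not visible for $A$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Since $r,h\le d$, there are $e^{O(d^2)}$ triples $(v,b,A)$. Each fails with probability at most $e^{-\sqrt K}\le e^{-d^6}$, so a union bound applies. For $A=\{0,1\}^d$ we always have $\mu\ge K$. We can therefore descend along open edges with digit $r-1$, which shows that $X_R\ne\emptyset$.

(b) Write $A=\{x\in C:\sigma^\top x\ge\beta\}$, and let $S$ be the set of coordinates fixed by $C$. A subcube that meets $A$ cannot contradict $C$ on $S$. Hence
\[
\theta(v,A)\le(1-\xi/2)^{|S\cap\free(v)|}~.
\]
Let $v'$ be an internal node strictly below $v$ that meets $A$, and pick $x\in B_{v'}\cap A$. A subcube of $B_{v'}$ that does not contradict $x$ on $S\cup\mathrm{supp}(\sigma)$ meets $A$. Since $\free(v')\subseteq\free(v)$,
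\[
\theta(v',A)\ge(1-\xi/2)^{|S\cap\free(v')|+k}\ge\theta(v,A)/Z~.
\]
By \eqref{eq:order}, $\mu(v',b',A)\ge K\mu(v,b,A)\ge\sqrt K$ for every digit $b'$. Starting from $u$, we can thus use (a) repeatedly to follow the remaining digits of $s$ through present nodes that meet $A$.

(c) We first show that every present node has at least $d/2$ free coordinates. After $i\le h$ successive draws from the laws $\nu$, the coordinates are fixed independently, each with probability at most $\xi h=1/4$. By Hoeffding's inequality, more than $d/2$ of them are fixed with probability at most $e^{-d/8}$. An edge is open with probability at most $\Lambda_{i,b}\nu_v(B)$, and $\sum_b\Lambda_{i,b}\le2K^{rh}Z^{h-1}$. Summing over paths, the expected number of present nodes with fewer than $d/2$ free coordinates is at most
\[
h\big(2K^{rh}Z^{h-1}\big)^he^{-d/8}\le e^{d/64+d/64+d/16-d/8}=e^{-d/32}~.
\]
Here we used $h2^h\le K^{rh^2}\le e^{d/64}$ and $Z^{h(h-1)}\le e^{\xi kh(h-1)}\le e^{d/16}$.

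If $v$ has at least $d/2$ free coordinates and $A$ is a singleton, then
\[
\mu(v,b,A)\le K^{rh}Z^{h-1}(1-\xi/2)^{d/2}\le K^{rh}(1-\xi/2)^{d/4}\le K^{rh}e^{-d/(32h)}\le K^{-rh}<K^{-1/2}~.\qedhere
\]
\end{proof}

\subsection{High ranks stay hidden}
A \emph{test} $(A,s)$, with $A$ a test set and $1\le s\le R$, asks whether $A\cap X_s\ne\emptyset$. Given a sequence of tests $(A_j,s_j)$, let $t_j=\max_{i\le j}s_i$. We call test $j$ a \emph{surprise} if $A_j$ contains a point of rank greater than $t_j$ and, in addition, one of the following holds:
\begin{itemize}
\item $A_j$ is a singleton;
\item $s_j=t_j$ and the answer is no.
\end{itemize}

\begin{lemma}\label{lem:hide}
An adaptive randomized procedure that makes at most $N$ tests encounters a surprise with probability at most $rN^2K^{-1/2}+o(1)$.
\end{lemma}
\begin{proof}
We run the procedure against a simulator that inspects edges only when needed. The simulator keeps a set of \emph{known} nodes, which initially contains only the root.

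On a test $(A,s)$, it goes over the known internal nodes $v$ whose word is a prefix of $s$. Let $b$ be the next digit of $s$. If $(v,b)$ is visible for $A$, the simulator inspects, one at a time, the uninspected edges from $v$ to children that have digit $b$ and meet $A$. As soon as it finds an open edge, it marks that child as known and stops all inspection for this test. It answers yes if it has marked a node, or if a known leaf of rank $s$ meets $A$. Otherwise it answers no.

The known nodes form a rooted subtree of present nodes, and every inspected open edge leads to a known node. At the start of any test there are at most $N$ known nodes.

Call a test $(A,s)$ \emph{unlucky} if, at its start, there are a known node $v$ and a digit $b$ such that $(v,b)$ is not visible for $A$, and yet an uninspected open edge leads from $v$ to a child that has digit $b$ and meets $A$. Given the history of the simulated run, the uninspected edges have their original independent laws. So each test is unlucky with probability at most $NrK^{-1/2}$. From now on assume that no test is unlucky and that the conclusions of Lemma \ref{lem:tree} hold. We show that all simulated answers are correct and that there is no surprise. The simulated run then coincides with the real one, which proves the lemma.

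We use the following observation. Let $z$ be a present leaf that meets $A$ and is not known at the start of the test. Let $v$ be the last known node on its path, let $u$ be the next node, and let $b$ be the digit of $u$. The edge from $v$ to $u$ is open and uninspected, and $u$ meets $A$. Since the test is not unlucky,
\begin{equation}\label{eq:visible}
(v,b)\text{ is visible for }A~.
\end{equation}

\emph{The answers are correct.} A yes answer is justified either by a known leaf or by Lemma \ref{lem:tree}(b). Conversely, suppose that a present leaf $z$ of rank $s$ meets $A$. If $z$ is known, the answer is yes. If not, \eqref{eq:visible} shows that the open edge from $v$ to $u$ is eligible for inspection. Some node is then marked, and again the answer is yes.

\emph{There is no surprise.} Suppose that a present leaf $z$ of rank greater than $t_j$ meets $A_j$. The word of every known node is a prefix of some rank that is at most $t_j$. Hence $z$ is not known, and \eqref{eq:visible} applies. By Lemma \ref{lem:tree}(c), $A_j$ is not a singleton.

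It remains to show that $A_j\cap X_{t_j}\neq\emptyset$. The ranks that extend the word of $v$ form an interval. This interval contains a rank at most $t_j$ and a rank greater than $t_j$, so it contains $t_j$. The digit $b^*$ that follows the word of $v$ in $t_j$ satisfies $b^*\le b$. If $b^*=b$, put $u^*=u$. If $b^*<b$, then \eqref{eq:order} and \eqref{eq:visible} give $\mu(v,b^*,A_j)\ge\sqrt K$, and Lemma \ref{lem:tree}(a) supplies a present child $u^*$ that has digit $b^*$ and meets $A_j$. In both cases, Lemma \ref{lem:tree}(b) applied to $u^*$ gives $A_j\cap X_{t_j}\ne\emptyset$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:lower}}
All our losses, and hence their sums, have the form $\phi(\rk(x))$ with $\phi$ non-increasing. We call such a function \emph{$t$-flat} if $\phi$ is constant on $\{t,\ldots,R\}$.

We now specify the tie-breaking rule. Consider a call that minimizes $\phi(\rk(x))-\sigma^\top x$ over a subcube $C$. For each $s\ge0$ with $C\cap X_s\ne\emptyset$, let $x_s$ be the lexicographically first maximizer of $\sigma^\top x$ over $C\cap X_s$. For every $x\in C$, the point $x_{\rk(x)}$ is at least as good as $x$. So some $x_s$ is a minimizer, and the oracle returns the one with the least $s$.

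\begin{lemma}\label{lem:simulate}
Let $1\le t\le R$, and suppose that all earlier tests had rank at most $t$. Unless a surprise occurs, each of the following tasks can be carried out with at most $5dR^2$ tests of rank at most $t$.
\begin{enumerate}
\item[(a)] Compute the rank of a given point. This rank is then at most $t$.
\item[(b)] Compute the answer of the oracle to a call whose total loss is $t$-flat, given $\phi$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), test $(\{x\},s)$ for $s=t,\ldots,1$. If $\rk(x)>t$, the first test is a surprise. Otherwise the answers determine $\rk(x)$.

For (b), compute $x_s$ for $s=t,\ldots,1$, or find that it does not exist. A binary search over the values of $\sigma^\top x$ on $C$ finds the maximum over $C\cap X_s$ with at most $d+1$ tests. Another $d$ tests fix the coordinates of $x_s$ one by one. The point $x_0$ needs no test. Then compute the ranks of these points using (a). The total is at most $t(2d+1)+t(t+1)\le5dR^2$ tests.

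Let $A=\{x\in C:\sigma^\top x>\sigma^\top x_t\}$, or $A=C$ if $x_t$ does not exist. Either $A$ is empty, or the binary search made the test $(A,t)$ and received the answer no. In the absence of a surprise, $A$ contains no point of rank greater than $t$. So if $x\in C$ has rank greater than $t$, then $x_t$ exists and, by flatness, is at least as good as $x$. It follows that one of $x_0,\ldots,x_t$ is a minimizer. We know their objective values, so we can identify the answer of the oracle.
\end{proof}

\begin{proof}\textbf{(of Lemma \ref{lem:lower})}
Draw the random tree, and let $\ell_t(x)=\mathbf{1}[\rk(x)\le t]$ for $t=1,\ldots,T$. A point of largest rank minimizes every $\ell_t$, so the regret is never negative.

Before its $t$-th prediction the learner has received only $\ell_1,\ldots,\ell_{t-1}$, which are all $t$-flat. We simulate the learner by tests. In round $t$ we answer its calls using Lemma \ref{lem:simulate} with parameter $t$, and we then compute the rank of $w_t$ in the same way. We stop after the last prediction, or when the number of rounds and calls is about to exceed $10Q$. This takes $N\le50dR^2Q$ tests. Since $rN^2K^{-1/2}\le2500/d^4$, Lemma \ref{lem:hide} shows that a surprise has probability $o(1)$.

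By Markov's inequality, the real run has more than $10Q$ rounds and calls with probability at most $1/10$. Thus, with probability at least $9/10-o(1)$, the simulation reproduces all $T$ predictions without a surprise, and $X_R\ne\emptyset$. In this event $\rk(w_t)\le t$ for every $t$, so the learner has loss $1$ in every round. A point of $X_R$ has loss $0$ in every round, because $T<R$. The expected average regret over the random tree is therefore at least $4/5$, and the same holds for some fixed tree.
\end{proof}

\section{Implications to Non-convex Games}\label{sec:games}
Let $\mathcal{X},\mathcal{Y}\subseteq[0,D]^d$ be nonempty and compact, and let $F:\mathcal{X}\times\mathcal{Y}\to[0,1]$ be $G$-Lipschitz in each argument. The first player minimizes $F$ and the second maximizes it. We extend $F$ to mixed strategies by taking expectations, and define
\[
\mathrm{gap}(p,q)=\max_{y\in\mathcal{Y}}F(p,y)-\min_{x\in\mathcal{X}}F(x,q)~.
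\]
An algorithm may evaluate $F$. It may also call $\Opt_k$ on lists of losses $F(\cdot,y)$, or on lists of losses $1-F(x,\cdot)$, for any opposing strategies it chooses. Its \emph{cost} is the number of calls plus the number of distinct strategies named in them. The second term plays the role of the number of rounds.

\begin{theorem}\label{thm:games}
The least worst-case expected cost of computing mixed strategies with $\E\,\mathrm{gap}(p,q)\le\epsilon$ satisfies all the bounds stated for $\OC_k$ in Theorems \ref{thm:main} and \ref{thm:sparse}. In particular, it is $\exp(\tilde\Theta(d^{1/3}))$ for $k=0$, and it is polynomial if and only if $k=\Omega(d)$.
\end{theorem}
The proof appears in Appendix \ref{app:proofs}.

\subsection{Implication to GANs}
In the application to generative adversarial networks proposed in \cite{AGH}, the strategies are the weights of a generator and of a discriminator, and the oracle is an idealized training procedure. Freezing weights and clipping them to intervals are both box constraints. By Theorem \ref{thm:games}, an exact trainer that supports these operations yields an approximate mixed equilibrium at subexponential cost, with no change to the training objective. On the other hand, suppose that each call also perturbs a set of $o(d)$ weights, such as a single layer of a deep network of uniform width. Then boundedness, Lipschitz continuity and the oracle do not by themselves imply a polynomial guarantee. Such a guarantee would have to use further properties of the networks.

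\section{Discussion}
The oracle of \cite{AGH} offers the learner two abilities on the hypercube. It can force coordinates to take given values, and it can trade many coordinates against the loss at finite prices. Our results separate the two. The first ability lowers the exponent of \cite{HK} from order $d$ to order $d^{1/3}$, up to logarithms. The second, applied to a constant fraction of the coordinates at once, is necessary and sufficient for online and statistical learning to be polynomially equivalent in our model.

A factor of $\log^{4/3}d$ separates the exponents in Theorem \ref{thm:main}, and we have not determined the dependence on $\epsilon$ when it is smaller than every inverse polynomial. Our lower bounds are black-box statements. It would be interesting to find a natural self-reducible problem that exhibits the same separation under a standard complexity assumption.

\newpage
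\appendix

\section{Omitted Proofs}\label{app:proofs}
\begin{proof}\textbf{(of Lemma \ref{lem:ftpl})}
Put $\Gamma=D(4k/(\alpha\delta))^2$ and $n=\lceil2k\Gamma D/\alpha\rceil$. Draw $\sigma$ once, with independent entries uniform on $[0,\Gamma]$ in $J$ and with zeros elsewhere. Let $w_s$ be the minimizer of $L_{s-1}(w)-\sigma^\top w$ over $\W\cap C_0$ returned by the oracle. (When the $f_s$ are block averages, the vector submitted is $\sigma$ times the block length.) Output the feasible box
\[
C_s=\{w\in C_0:~|w_i-w_{s,i}|\le\delta\text{ for all }i\in J\}~.
\]
The be-the-leader inequality \cite{KV} states that $\sum_sf_s(w_{s+1})-\sigma^\top w_1\le L_n(u)-\sigma^\top u$ for every $u\in\W\cap C_0$. Hence
\[
\sum_{s=1}^nf_s(w_{s+1})\le L_n(C_0)+k\Gamma D\le L_n(C_0)+\alpha n/2~.
\]
Since $f_s(C_s)\le f_s(w_{s+1})+\mathbf{1}[w_{s+1}\notin C_s]$, it suffices to show that $\Pr[w_{s+1}\notin C_s]\le\alpha/2$.

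For this we use the monotonicity argument of \cite{AGH}. Fix $i\in J$, all other entries of $\sigma$, and $c>0$. Let $g,g'\in\{L_{s-1},L_s\}$. Suppose that $u$ minimizes $g(w)-\sigma^\top w$ and that $u'$ minimizes $g'(w)-(\sigma+ce_i)^\top w$. Adding the two optimality inequalities gives
\[
c(u_i-u_i')\le(g-g')(u')-(g-g')(u)\le1~.
\]
Let $z_+$ and $z_-$ be the larger and the smaller of $w_{s,i}$ and $w_{s+1,i}$, viewed as functions of $\sigma_i$. We have shown that $z_+(\sigma_i)\le z_-(\sigma_i+c)+1/c$. Since $0\le z_-\le D$,
\[
\E[z_+-z_-]\le\frac1c+\frac1\Gamma\int_0^\Gamma\big(z_-(x+c)-z_-(x)\big)\,dx\le\frac1c+\frac{cD}\Gamma~.
\]
Taking $c=\sqrt{\Gamma/D}$ gives $\E|w_{s,i}-w_{s+1,i}|\le2\sqrt{D/\Gamma}=\alpha\delta/(2k)$. Markov's inequality and a union bound over $J$ finish the proof.
\end{proof}

\begin{proof}\textbf{(of Theorem \ref{thm:games}: upper bounds)}
We use self-play \cite{FS}, with restarts to handle adaptivity. Take one of our learners, with horizon $T$ and regret $\epsilon/2$. For each $t\le T$, run it from scratch with fresh randomness on $F(\cdot,y_1),\ldots,F(\cdot,y_{t-1})$, and let $x_t$ be its next prediction. Obtain $y_t$ in the same way from $1-F(x_1,\cdot),\ldots,1-F(x_{t-1},\cdot)$.

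The conditional law $p_t$ of $x_t$ is a fixed function of $y_1,\ldots,y_{t-1}$. Likewise, the conditional law $q_t$ of $y_t$ is a fixed function of $x_1,\ldots,x_{t-1}$. The regret guarantee holds for every fixed loss sequence, and so it holds for the realized ones:
\[
\sum_tF(p_t,y_t)\le\min_x\sum_tF(x,y_t)+\frac{\epsilon T}2~,\qquad\sum_tF(x_t,q_t)\ge\max_y\sum_tF(x_t,y)-\frac{\epsilon T}2~.
\]
Both left-hand sides have expectation $\E\sum_tF(p_t,q_t)$. Therefore the empirical distributions of $(x_t)$ and $(y_t)$ have expected gap at most $\epsilon$. The cost is $O(T)$ times the oracle complexity of the learner, which changes the exponent by a constant factor only.
\end{proof}

\begin{proof}\textbf{(of Theorem \ref{thm:games}: lower bounds)}
Suppose that \eqref{eq:cond} holds with $Q=R$. We show that expected cost $R/20$ is not enough. The choices of $h$ and $r$ in Section \ref{sec:lower} then give the claimed bounds.

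Draw the random tree, let $\mathcal{X}=\mathcal{Y}=\{0,1\}^d$, and define
\[
F(x,y)=\tfrac12+\tfrac12\,\mathrm{sign}\big(\rk(y)-\rk(x)\big)~,
\]
where $\mathrm{sign}(0)=0$. The loss $F(\cdot,y)$ is a non-increasing function of the rank, and it is $t$-flat whenever $t>\rk(y)$. The same applies to the other player, since $1-F(x,\cdot)=F(\cdot,x)$. Both oracles use the tie-breaking rule of Section \ref{sec:lower}.

View a run as a sequence of events. Each event either names a new strategy, or makes a call involving strategies that were already named. Simulate the $t$-th event by Lemma \ref{lem:simulate} with parameter $t$. When a strategy is named, we compute its rank, which is at most $t$ unless a surprise occurs. When a call is made, all strategies in it have known ranks below $t$. So a value call can be answered at once, and an offline call has a known $t$-flat total loss. We stop if the number of events is about to exceed $R/2$. If the algorithm outputs $(p,q)$ before that, we draw $\hat x\sim p$ and compute its rank with parameter $R-1$.

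The simulation makes at most $5dR^3$ tests, so by Lemma \ref{lem:hide} a surprise has probability $o(1)$. If the expected cost is at most $R/20$, the real run has more than $R/2$ events with probability at most $1/10$. Hence, with probability at least $9/10-o(1)$, we have $\rk(\hat x)<R$ and $X_R\ne\emptyset$.

Let $y^\star$ be a point of largest rank. Then $\min_xF(x,q)\le F(y^\star,q)\le1/2$, and so
\[
\E\,\mathrm{gap}(p,q)\ge\E F(p,y^\star)-\tfrac12=\tfrac12\Pr\big[\rk(\hat x)<\rk(y^\star)\big]\ge\tfrac9{20}-o(1)>\epsilon~.\qedhere
\]
\end{proof}

\section{The Solid Cube}\label{app:solid}
We show that the lower bound of Theorem \ref{thm:main} also holds for $\W=[0,1]^d$ and $G=2$. Extend a loss $\ell:\{0,1\}^d\to[0,1]$ by
\[
\tilde\ell(w)=1-\max_{x\in\{0,1\}^d}(1-\ell(x))\big(1-2\|w-x\|_\infty\big)~.
\]
The maximum is attained at the coordinatewise rounding $x(w)$ of $w$. The function $\tilde\ell$ is $2$-Lipschitz, agrees with $\ell$ on the vertices, and satisfies $\ell(x(w))\le\tilde\ell(w)\le1$. So rounding the predictions of a learner for the extended losses gives a learner on the hypercube with no larger regret.

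It remains to simulate a call on extended losses $\tilde g_1,\ldots,\tilde g_n$ and a box $C\subseteq[0,1]^d$. Such a call amounts to maximizing $c\sum_i(1-g_i(x))$ over the pairs $c\in[0,1]$ and $x\in\{0,1\}^d$ for which $C$ contains a point within $\ell_\infty$-distance $(1-c)/2$ of $x$. For fixed $c$, the admissible vertices form a subcube or the empty set. For fixed $x$, the largest admissible $c$ equals $|2e-1|$ for an endpoint $e$ of a side of $C$. Thus $2d$ calls to $\Opt_0$ on the hypercube and $O(dT)$ value calls suffice. A learner of oracle complexity $S$ on $[0,1]^d$ therefore yields one of complexity $O(dS^2)$ on $\{0,1\}^d$, and so $S\ge\exp(\Omega(d^{1/3}))$.

\end{document}
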